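# Limits of Output Sharing in Fully Distributed State Estimation and Cooperative Stabilization: One Estimator Gain Is NP-Hard, Two Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nodes on an unknown strongly connected directed graph can estimate and stabilize a linear time-invariant (LTI) plant by exchanging only output estimates, provided that they have gains $K$ and $F$ making $A+BK$, $A+FC$ and $A+BK+FC$ Hurwitz. Duan, Lv, Wen and Ogorzałek introduced this framework and stated that such gains exist for every controllable and observable plant. This paper shows that the statement fails, and that deciding whether the gains exist is NP-hard. Hardness holds for single-input single-output plants with rational data encoded in binary, even when a stable stabilizing controller of some order is known to exist. More strongly, for each fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish plants of order $n$ that admit the gains from plants that have no stable stabilizing controller of order at most $n+n^{1-\varepsilon}$. On the latter plants, the adaptive scheme has exponentially growing solutions whenever the nodes share one estimator gain. In contrast, if one node may use a second estimator gain, the same scheme works for every collectively controllable and observable plant, and the gains are computable in polynomial time without knowing the graph.

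## I. Introduction

When several nodes control one plant, each node has to estimate the state without knowing the inputs of the others. A natural response is to distribute the measurements and let every node run a copy of one centralized controller. This paper studies which plants can be handled in that way, and how hard it is to find the controller.

### A. Literature Review and Motivations

Collectively controllable and observable plants can be stabilized over strongly connected graphs when the designer knows the graph [2]. For undirected graphs, designs that avoid this knowledge were given in [3] and, under a collective strong detectability condition, in [4]. Duan et al. [1] treated directed graphs. Their nodes reconstruct the global output by adaptive consensus and feed it to identical observer-based controllers. They proved convergence when $A+BK$, $A+FC$ and $A+BK+FC$ are Hurwitz [1, Theorem 3]. They also stated that linear matrix inequalities (LMIs) implying these conditions are solvable for every controllable and observable plant [1, Theorem 4].

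The third matrix is the state matrix of the controller. The design is therefore a case of *strong stabilization*, that is, stabilization by a stable controller. If the controller order is unrestricted, solvability is decided by the parity interlacing test of Youla, Bongiorno and Lu [5]. That test already contradicts [1, Theorem 4], as Section VI shows. It does not settle the gain design, because the order of a stable controller cannot be bounded in terms of the plant order [6]. Low-order constructions are known for plants with restricted unstable zeros [7].

Several other design problems are known to be intractable. Constrained static feedback problems were shown to be NP-hard in [8]. Unconstrained static output feedback was recently shown to be NP-hard [9]–[11] and complete for the existential theory of the reals [12]. Scalar $H_\infty$ model reduction is also NP-hard [13]. The stabilization results among these concern static gains and plants with a growing number of inputs or outputs. They do not cover controllers of full order, where ordinary stabilization is solved by pole placement. To our knowledge, the complexity of strong stabilization at that order has not been determined.

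### B. Contributions

1. Deciding the three Hurwitz conditions is NP-hard for single-input single-output (SISO) plants that pass the parity interlacing test. The hardness withstands $n^{1-\varepsilon}$ additional controller states (**Theorem 2**). No gain bound or performance requirement is imposed.

2. The conditions are necessary for global convergence of the nonlinear scheme, apart from the borderline case of eigenvalues on the imaginary axis (**Theorem 1**). Hence the hardness applies to the scheme itself, and a sharper stability analysis cannot remove it (**Corollary 1**).

3. Two estimator gains suffice for every collectively controllable and observable plant and every strongly connected graph (**Theorem 3**). The messages, the adaptive law and the estimator order are those of [1].

### C. Organization and Notations

Section II states the problem, and Section III analyzes the adaptive scheme. Sections IV and V treat one and two estimator gains, respectively. Section VI gives an example and Section VII concludes. The longer proofs are in the appendices.

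The imaginary unit is $\mathrm i$, and $\operatorname{Log}$ is the principal logarithm. For a rational function $f$, let $f^*(s)=\overline{f(\bar s)}$. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean (or induced) norm and the Frobenius norm, $\operatorname{col}$ stacks its arguments, and $\mathbf 1_N$ is the all-ones vector. A matrix is *strictly unstable* if it has an eigenvalue with positive real part. In complexity statements, plant data are rational and encoded in binary.

## II. Problem Formulation

### A. Model Description

A plant with $N\ge2$ nodes is given by

$$\dot x=Ax+\sum_{i=1}^N B_iu_i,\qquad y_i=C_ix,\qquad x\in\mathbb R^n. \tag{1}$$

Write $\mathcal B=[B_1,\ldots,B_N]$ and $\mathcal C=\operatorname{col}(C_1,\ldots,C_N)$.

**Assumption 1.** The pair $(A,\mathcal B)$ is controllable, and the pair $(A,\mathcal C)$ is observable.

### B. Graph Theory

Let $a_{ij}=1$ if node $i$ receives information from node $j\ne i$, and $a_{ij}=0$ otherwise. Let $\mathcal L$ be the Laplacian matrix of this directed graph, and put $\mathcal L^j=\mathcal L+\operatorname{diag}(a_{1j},\ldots,a_{Nj})$.

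**Assumption 2.** The nodes communicate over a strongly connected graph.

**Lemma 1** ([1, Lemmas 1 and 2], after scaling). Under Assumption 2, each $\mathcal L^j$ is nonsingular, and there is $G^j=\operatorname{diag}(g_{1j},\ldots,g_{Nj})>0$ with $G^j\mathcal L^j+(\mathcal L^j)^TG^j\ge2I$.

### C. Estimator and Controller Structure

Let $\mathcal K=\operatorname{col}(K_1,\ldots,K_N)$, $\bar A=A+\mathcal{BK}$ and $\mu>0$. Node $i$ runs

$$\begin{aligned}
\zeta_{ij}&=\sum_{k=1}^Na_{ik}(\hat y_{ij}-\hat y_{kj})+a_{ij}(\hat y_{ij}-y_j),\qquad \psi_{ij}=\mu\|\zeta_{ij}\|^2,\\
\dot{\hat y}_{ij}&=-(\gamma_i+\psi_{ij})\zeta_{ij}+C_j\bar A\hat x_i,\qquad \dot\gamma_i=\sum_{j=1}^N\psi_{ij},\\
\dot{\hat x}_i&=\bar A\hat x_i+\mathcal F^{(i)}(\mathcal C\hat x_i-\hat y_i),\qquad u_i=K_i\hat x_i,
\end{aligned}\tag{2}$$

where $\hat y_i=\operatorname{col}(\hat y_{i1},\ldots,\hat y_{iN})$ and $\gamma_i(0)\ge0$. The scheme of [1] is the case of a *common estimator gain*, $\mathcal F^{(1)}=\cdots=\mathcal F^{(N)}=\mathcal F$.

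**Definition 1.** The gains are *convergent* if, for every initial condition, the signals $x$, $\hat x_i-x$ and $\hat y_{ij}-y_j$ tend to zero and the $\gamma_i$ remain bounded. They are *divergent* if, for every choice of the $\gamma_i(0)$, there is a solution along which $\|x\|+\sum_i\|\hat x_i\|$ grows at least exponentially.

**Problem 1.** Given a plant satisfying Assumption 1, decide whether convergent gains exist, and construct them if they do.

## III. Convergence and Divergence Analysis

Let $\tilde x=\operatorname{col}(\hat x_1-x,\ldots,\hat x_N-x)$ and $\bar{\mathcal B}=[B_1K_1,\ldots,B_NK_N]$. When the output estimates are exact, $\tilde x$ is governed by the matrix

$$A_{cl}=\operatorname{diag}\big(\bar A+\mathcal F^{(1)}\mathcal C,\ldots,\bar A+\mathcal F^{(N)}\mathcal C\big)-\mathbf 1_N\otimes\bar{\mathcal B}. \tag{3}$$

**Theorem 1.** Under Assumption 2, the gains are convergent if $\bar A$ and $A_{cl}$ are Hurwitz. They are divergent if $\bar A$ or $A_{cl}$ is strictly unstable.

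Appendix A contains the proof. The convergence argument is that of [1]. Divergence follows from an indefinite version of the same Lyapunov function.

For a common gain, $A_{cl}$ acts as $A+\mathcal{FC}$ on the invariant subspace $\{\mathbf 1_N\otimes e: e\in\mathbb R^n\}$. On the quotient space it acts as $N-1$ copies of $\bar A+\mathcal{FC}$. The eigenvalues in Theorem 1 are then exactly those of

$$A+\mathcal{BK},\qquad A+\mathcal{FC},\qquad A+\mathcal{BK}+\mathcal{FC}. \tag{4}$$

## IV. Design with a Common Estimator Gain

Consider a SISO triple $(A,B,C)$ with transfer function $b/a$, where $a(s)=\det(sI-A)$. Take any proper real LTI controller of order $d$. Write its transfer function as $-q/p$, where $p$ is the characteristic polynomial of its state matrix. The closed-loop characteristic polynomial is $\chi=ap+bq$, which is monic of degree $n+d$. In particular,

$$\chi(z)=a(z)p(z)\quad\text{whenever } b(z)=0. \tag{5}$$

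For the observer-based controller $\dot{\hat x}=(A+BK+FC)\hat x-Fy$, $u=K\hat x$, we have $\deg q<n$ and

$$\chi=\det(sI-A-BK)\det(sI-A-FC),\qquad p=\det(sI-A-BK-FC). \tag{6}$$

Call positive integers $w_1,\ldots,w_r$ *balanced* if $\sum_k\sigma_kw_k=0$ for some signs $\sigma_k\in\{\pm1\}$. Deciding this is the NP-complete problem PARTITION [14].

**Theorem 2.** Fix $\varepsilon\in(0,1)$. From positive integers $w_1,\ldots,w_r$, one can compute in polynomial time a rational, controllable and observable SISO triple $(A,B,C)$ of some order $n$, with no finite real zeros, such that the following statements hold.

1. If the integers are balanced, there are real $K$ and $F$ for which $A+BK$, $A+FC$ and $A+BK+FC$ are Hurwitz.
2. If they are not balanced, then for every proper real LTI controller of order at most $n+n^{1-\varepsilon}$, the state matrix of the controller or that of the closed loop is strictly unstable.

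The proof is in Appendix B, and its idea is as follows. By (5), each pair of plant zeros prescribes a phase difference of $\chi/p$, but only modulo $2\pi$. We place a pair so that one root in the left half plane can supply little more than $\pi/6$, and we prescribe the difference $\pi$. Six roots can then supply either $+\pi$ or $-\pi$, and this choice encodes $\sigma_k$. Two further pairs of zeros enforce $\sum_k\sigma_kw_k\le0$ and $\sum_k\sigma_kw_k\ge0$. The configuration is repeated in many frequency bands, so that the additional controller states cannot reach all copies.

**Corollary 1.** Fix $N\ge2$. For plants (1) satisfying Assumption 1 and the scheme (2) with a common estimator gain, it is NP-hard to distinguish between the following cases:

- some gains are convergent on every strongly connected graph;
- all gains are divergent on every strongly connected graph.

To see this, take the triple of Theorem 2, set $B_1=B$ and $C_2=C$, and let all other $B_i$ and $C_i$ be zero. The matrices (4) become $A+BK$, $A+FC$ and $A+BK+FC$. In the balanced case they can all be made Hurwitz. Otherwise one of them is always strictly unstable, by (6). Theorem 1 completes the argument.

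**Remark 1.** By [5], a SISO plant has a stable stabilizing controller if and only if it has an even number of real poles between any two of its zeros in $[0,\infty]$. The plants in Theorem 2 have only one such zero, at infinity, so they all have stable stabilizing controllers. Applying the theorem with $\varepsilon/2$ shows that the least order of such a controller is NP-hard to compute within additive error $n^{1-\varepsilon}$.

**Remark 2.** The effect of complex zeros on the order of stable controllers goes back to [6], and branches of the logarithm appear in stable controller design in [15]. Among hardness proofs for other problems, [11] combines two-valued blocks with a sum test, [12] separates constraints in frequency, and [13] uses a degree bound to locate zeros and poles. The reduction here uses exponentially large numbers, so it does not establish strong NP-hardness.

## V. Design with Two Estimator Gains

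The obstruction above arises because differences between identical estimators are governed by the state matrix of the controller. It disappears once one estimator differs from the others.

Relabel the nodes so that $B_1\ne0$. Static output feedback can make the plant controllable from this node. This fact is classical [16], and concentrating the design in one channel is also the approach of [2] and [17]. Appendix C proves the algorithmic form needed here.

**Lemma 2.** Under Assumption 1, there is an integer matrix $D$ such that $(A+\mathcal BD\mathcal C,B_1)$ is controllable. For rational data, $D$ can be computed in deterministic polynomial time.

**Algorithm 1** (gain design).

1. Compute $D=\operatorname{col}(D_1,\ldots,D_N)$ by Lemma 2.
2. Choose $K_0$ and $F_0$ such that $A+\mathcal BD\mathcal C+B_1K_0$ and $A+F_0\mathcal C$ are Hurwitz.
3. Set $K_1=D_1\mathcal C+K_0$, and $K_i=D_i\mathcal C$ for $i\ge2$.
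4. Solve $P(A+F_0\mathcal C)+(A+F_0\mathcal C)^TP=-2I$ and $Q\bar A+\bar A^TQ=-2I$.
5. Put $\rho=1+2N\|Q\|_F^2\|B_1K_1\|_F^2$ and $k=(\rho\|P\|_F^2+2N\|Q\|_F^2)\sum_{i\ge2}\|B_iD_i\|_F^2$.
6. Set $\mathcal F^{(1)}=F_0-\sum_{i\ge2}B_iD_i$ and $\mathcal F^{(2)}=\cdots=\mathcal F^{(N)}=-kQ^{-1}\mathcal C^T$.

**Theorem 3.** Under Assumption 1, the gains of Algorithm 1 are convergent on every strongly connected graph and for every $\mu>0$. For rational data, they can be computed in deterministic polynomial time.

Appendix D gives the proof. As in [1], the nodes need their labels and the matrices $(A,\mathcal B,\mathcal C)$, but they do not need the graph. Each node can run the algorithm separately and obtain the same result.

## VI. Example

Let $N=2$, $A=\operatorname{diag}(0,2)$, $B_1=B=[1,1]^T$, $C_2=C=[1,1]$, $B_2=0$ and $C_1=0$. Assumption 1 holds, with $a=s(s-2)$ and $b=2(s-1)$. At $z=1$, equations (5) and (6) give

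$$\det(I-A-BK)\det(I-A-FC)=-\det(I-A-BK-FC).$$

The three determinants cannot all be positive, so one of the matrices has a real eigenvalue of at least $1$. Every common-gain design is therefore divergent, and the LMIs of [1, Theorem 4] are infeasible. This is the obstruction of [5].

The proof in [1] takes a stabilizing Riccati solution to be arbitrarily small, which is impossible when $A$ is strictly unstable. The conditional convergence results [1, Theorems 1–3] are not affected.

With two estimator gains, take $K_1=[1,-6]$, $K_2=0$, $\mathcal F^{(1)}=[0,K_1^T]$ and $\mathcal F^{(2)}=0$. Then $\bar A$ has eigenvalues $-1$ and $-2$, and $A_{cl}$ is block triangular with diagonal blocks $\bar A^T$ and $\bar A$. These gains are convergent by Theorem 1.

## VII. Conclusion

For the output-sharing scheme (2), deciding whether a common estimator gain can work is NP-hard. Two estimator gains always work under collective controllability, collective observability and strong connectivity. The reduction also shows that the least order of a stable stabilizing controller for a SISO plant is NP-hard to determine within additive error $n^{1-\varepsilon}$. Whether the gap can be made proportional to $n$, and whether the problem is strongly NP-hard, are left open.

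## VIII. Appendices

### A. Proof of Theorem 1

Put $\phi_{ij}=\gamma_i+\psi_{ij}\ge0$, $\zeta^j=\operatorname{col}_i(\zeta_{ij})$, $\xi^j=\operatorname{col}_i(\phi_{ij}\zeta_{ij})$ and $\zeta=\operatorname{col}_j(\zeta^j)$. We have $\zeta^j=(\mathcal L^j\otimes I)\operatorname{col}_i(\hat y_{ij}-y_j)$, and $\mathcal L^j$ is invertible. Hence there are constant matrices $R_0,\ldots,R_N$ such that

$$\dot x=\bar Ax+\bar{\mathcal B}\tilde x,\qquad \dot{\tilde x}=A_{cl}\tilde x+R_0\zeta,\qquad \dot\zeta^j=-(\mathcal L^j\otimes I)\xi^j+R_j\tilde x. \tag{7}$$

Following [1], define for $\beta>0$

$$W=\frac12\sum_{i,j}g_{ij}\big[(2\gamma_i+\psi_{ij})\psi_{ij}+(\gamma_i-\beta)^2\big]\ge0.$$

Its derivative is $\dot W=\sum_{i,j}g_{ij}[\phi_{ij}\dot\psi_{ij}+(\phi_{ij}-\beta)\dot\gamma_i]$. Let $\bar g$ and $\underline g$ be the largest and smallest $g_{ij}$, and let $c=\mu\sum_j\|(G^j\otimes I)R_j\|^2$. Lemma 1, Young's inequality and the bound $(\sum_j\psi_{ij})^2\le N\sum_j\psi_{ij}^2$ give

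$$\begin{aligned}
\sum_{i,j} g_{ij}\phi_{ij}\dot\psi_{ij}&\le-\sum_{i,j}\phi_{ij}^2\psi_{ij}+c\|\tilde x\|^2,\\
\sum_{i,j} g_{ij}\phi_{ij}\dot\gamma_i&\le\bar gN\sum_{i,j}\phi_{ij}\psi_{ij}\le\sum_{i,j}\phi_{ij}^2\psi_{ij}+\tfrac14\bar g^2N^2\mu\|\zeta\|^2.
\end{aligned}$$

Also $\sum_{i,j}g_{ij}\dot\gamma_i\ge\underline gN\mu\|\zeta\|^2$. Thus, for any $c'>0$, a sufficiently large $\beta$ yields

$$\dot W\le c\|\tilde x\|^2-c'\|\zeta\|^2. \tag{8}$$

In particular, the derivative of $\|\tilde x\|^2+W$ is at most a constant times $\|\tilde x\|^2$, so all solutions exist for all $t\ge0$.

Let $\delta\ge0$ be such that $A_{cl}-\delta I$ has no eigenvalue on the imaginary axis. Solving Lyapunov equations on its stable and unstable subspaces gives a symmetric $\mathcal Q$ with

$$\mathcal Q(A_{cl}-\delta I)+(A_{cl}-\delta I)^T\mathcal Q\le-(c+2)I.$$

This matrix is positive definite on the stable subspace and negative definite on the unstable one. Take $c'=1+\|\mathcal QR_0\|^2$ and $V=\tilde x^T\mathcal Q\tilde x+W$. By (7) and (8),

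$$\dot V\le2\delta\,\tilde x^T\mathcal Q\tilde x-\|\tilde x\|^2-\|\zeta\|^2. \tag{9}$$

If $\bar A$ and $A_{cl}$ are Hurwitz, take $\delta=0$. Then $\tilde x$, $\zeta$ and the $\gamma_i$ are bounded. Moreover, $\tilde x$ and $\zeta$ are square integrable and have bounded derivatives, so they tend to zero by Barbalat's lemma. The first equation in (7) gives $x\to0$.

If $A_{cl}$ is strictly unstable, take a small $\delta>0$. For any $\gamma_i(0)$, choose $\zeta(0)=0$ and a large $\tilde x(0)$ in the unstable subspace, so that $V(0)<0$. Since $W\ge0$, (9) gives $\dot V\le2\delta V$. Hence $\tilde x^T\mathcal Q\tilde x\le V(0)e^{2\delta t}$, and $\tilde x$ grows exponentially.

If $\bar A$ is strictly unstable, choose $\tilde x(0)=0$ and $\zeta(0)=0$. Both signals remain zero, and $\dot x=\bar Ax$ has an exponentially growing solution. $\square$

### B. Proof of Theorem 2

#### 1) The phase supplied by one root

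For $t\in\{3/2,\sqrt3\}$ and $\operatorname{Re}s<1$, define

$$L_t(s)=\operatorname{Log}(t^2-s)-\operatorname{Log}(1-s),\qquad \theta_t=\arctan\frac{t^2-1}{2t}.$$

Then $L_t(\pm\mathrm it)=\log t\pm\mathrm i\theta_t$ and $0<\theta_{3/2}<\theta_{\sqrt3}=\pi/6$.

**Lemma 3.** There are absolute constants $\kappa_1,\kappa_2>0$ such that, whenever $0\le\eta\le1/2$, $\operatorname{Re}s\le\eta$ and $\sigma=\pm1$,

$$\sigma\operatorname{Im}L_t(s)\le\theta_t+\kappa_1\eta-\kappa_2\min\{1,|s-\mathrm i\sigma t|^2\},\qquad |sL_t(s)|\le\kappa_1.$$

*Proof.* By conjugation, assume $\sigma=1$. First let $\eta=0$ and $s=-u+\mathrm iv$ with $u\ge0$. The number $\varphi=\operatorname{Im}L_t(s)$ is the principal argument of

$$(t^2+u)(1+u)+v^2+\mathrm i(t^2-1)v.$$

If $v\le0$, then $\varphi\le0$, and any $\kappa_2\le\theta_t$ works. If $v>0$, then

$$\cot\varphi-\cot\theta_t=\frac{(t^2+1)u+|s-\mathrm it|^2}{(t^2-1)v}\ge\frac16\min\{1,|s-\mathrm it|^2\},$$

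because $t^2-1\le2$ and $v\le2+|s-\mathrm it|$. The first bound follows, since the derivative of $\operatorname{arccot}$ is negative and bounded away from zero on compact intervals.

For $\eta>0$, apply this case to $s-\eta$. Both $L_t$ and $\min\{1,|s-\mathrm it|^2\}$ are Lipschitz on $\operatorname{Re}s\le1/2$, which gives the term $\kappa_1\eta$. The second bound follows from $L_t(s)=\operatorname{Log}(1+(t^2-1)/(1-s))$. $\square$

#### 2) Construction of the plant

Put

$$S=\sum_kw_k,\qquad M=(10(r+2))^{\lceil1/\varepsilon\rceil},\qquad n=4M(r+2)+1,\qquad X=(nS)^{\kappa_0}.$$

Since $n^\varepsilon\ge10(r+2)$ and $n\le5M(r+2)$, we have

$$n^{1-\varepsilon}\le M/2\le M-2. \tag{10}$$

Below, $O(Y)$ denotes a quantity of modulus at most $\kappa Y$, and $O^*(Y)$ one of modulus at most $\kappa(nS)^\kappa Y$. Here $\kappa$ is an absolute constant that does not depend on $\kappa_0$. Only finitely many such constants occur. We fix the absolute integer $\kappa_0$ so large that every term $O^*(X^{-1})$ is smaller than each positive absolute constant with which it is compared.

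The plant is assembled from $M$ *bands*. Band $l\in\{1,\ldots,M\}$ has frequency $\Omega_l=4lX^{36}$ and consists of $r+2$ *cells* $g$ with the following parameters.

| Cell $g$ | Frequency $\omega_g$ | Width $w_g$ | Margin $\eta_g$ | $t_g$ | Admissible signs |
|---|---|---|---|---|---|
| Item cell $k=1,\ldots,r$ | $\Omega_l+kX^9$ | $w_k$ | $X^{-8}$ | $\sqrt3$ | $+1$ and $-1$ |
| First test cell | $\Omega_l+X^{17}$ | $X^{11}$ | $X^{-24}$ | $3/2$ | $+1$ |
| Second test cell | $\Omega_l-X^{17}$ | $X^{11}$ | $X^{-24}$ | $3/2$ | $-1$ |

For each cell and each $\sigma=\pm1$, define

$$s_g=\mathrm i\omega_g-\eta_gw_g,\qquad z_g^-=s_g+w_g,\qquad z_g^+=s_g+t_g^2w_g,$$

$$\lambda_g^\sigma=s_g+\mathrm i\sigma t_gw_g,\qquad G_g^\sigma(s)=\frac{(s-\lambda_g^\sigma)^4}{(s-\lambda_g^{-\sigma})^2}.$$

The points $z_g^\pm$ lie in the open right half plane, while $s_g$ and $\lambda_g^\sigma$ lie in the open left half plane. For an item cell, direct evaluation gives

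$$G_g^\sigma(z_g^-)=4w_g^2,\qquad G_g^\sigma(z_g^+)=-12w_g^2\qquad\text{for both signs }\sigma. \tag{11}$$

Let $E_g=(s-s_g)^2$ for an item cell. For a test cell, let $E_g=G_g^\sigma$ with the admissible sign. Put

$$E=(s+1)\prod_gE_gE_g^*.$$

At infinity, $E$ has an expansion $s^n+E_1s^{n-1}+\cdots$.

Let $Z$ consist of the $n-1$ distinct nonreal points $z_g^\pm$ and $\overline{z_g^\pm}$, and set $b(s)=\prod_{z\in Z}(s-z)$. Let $a=s^n+E_1s^{n-1}+\cdots$ be the unique polynomial that satisfies

$$a(z)=G_g^\sigma(z)\frac{E(z)}{E_g(z)}\qquad(z=z_g^\pm,\ \sigma\text{ admissible}) \tag{12}$$

and takes the conjugate values at the conjugate points. By (11), these values do not depend on the choice of admissible sign.

The points and values have rational real and imaginary parts of polynomial bit length. By conjugate symmetry, $a$ and $b$ have rational coefficients, and Lagrange interpolation computes $a$ in polynomial time. The values (12) are nonzero, so $a$ and $b$ are coprime. Let $(A,B,C)$ be the controllable canonical realization of $b/a$. It is observable and has no finite real zeros.

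#### 3) Balanced integers give three Hurwitz matrices

Suppose that $\sum_k\sigma_kw_k=0$. In every band, give item cell $k$ the sign $\sigma_k$ and each test cell its admissible sign. Denote the sign of cell $g$ by $\sigma_g$.

For complex parameters with $|u_g|,|v_g|\le\eta_g/2$, put

$$\lambda_g=\lambda_g^{\sigma_g}+w_gu_g,\qquad \rho_g=\lambda_g^{-\sigma_g}+w_gv_g,\qquad G_g=\frac{(s-\lambda_g)^4}{(s-\rho_g)^2},$$

$$\xi=2\operatorname{Re}\sum_gw_g(4u_g-2v_g),\qquad U=(s+1+\xi)\prod_gG_gG_g^*.$$

All $\lambda_g$ and $\rho_g$ have negative real parts, and $\xi=O^*(X^{-8})$. The choice of $\xi$ ensures that $U=s^n+E_1s^{n-1}+\cdots$ at infinity. We now choose the parameters so that $U=a$ on $Z$.

For $z=z_g^\pm$, equation (12) gives

$$\frac{U(z)}{a(z)}=\frac{G_g(z)}{G_g^{\sigma_g}(z)}\,e^{H_g(z)}, \tag{13}$$

where

$$H_g(z)=\operatorname{Log}\frac{z+1+\xi}{z+1}+\sum_{h\ne g}\operatorname{Log}\frac{G_h(z)}{E_h(z)}+\sum_h\operatorname{Log}\frac{G_h^*(z)}{E_h^*(z)}.$$

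For a test cell $h\ne g$, we have $|z-s_h|\ge X^{17}/2$, so its term is $O(X^{-13}/|z-s_h|)=O(X^{-30})$. For an item cell $h\ne g$, we have $|z-s_h|\ge X^9$, and Taylor expansion gives

$$\operatorname{Log}\frac{G_h(z)}{E_h(z)}=-\frac{6\sqrt3\,\mathrm i\sigma_hw_h}{z-s_h}+O^*\!\left(\frac{X^{-8}}{|z-s_h|}+\frac1{|z-s_h|^2}\right). \tag{14}$$

The cells of other bands, all conjugate cells and the point $-1$ are at distance at least $X^{36}$ from $z$. By the same estimates, their terms total $O^*(X^{-36})$.

If $g$ is an item cell, these bounds give $H_g(z)=O^*(X^{-9})$. If $g$ is a test cell of band $l$, every item cell $h$ of that band satisfies

$$|z-s_h|\ge X^{17}/2,\qquad \frac1{z-s_h}=\frac1{z-\mathrm i\Omega_l}+O^*(X^{-25}).$$

Since $\sum_k\sigma_kw_k=0$, the leading terms of (14) sum to $O^*(X^{-25})$, and therefore $H_g(z)=O^*(X^{-25})$. In both cases, uniformly in the parameters,

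$$H_g(z_g^\pm)=\eta_g\,O^*(X^{-1}). \tag{15}$$

Every quotient in $H_g$ is close to $1$, so $H_g(z_g^\pm)$ depends continuously on the parameters.

The logarithms of $G_g/G_g^{\sigma_g}$ at $z_g^-$ and $z_g^+$ are the components of $\Phi_g(u_g,v_g)$, where

$$\Phi_g(u,v)=\left(4\operatorname{Log}\Big(1-\frac{u}{\tau-\mathrm i\sigma_gt_g}\Big)-2\operatorname{Log}\Big(1-\frac{v}{\tau+\mathrm i\sigma_gt_g}\Big)\right)_{\tau=1,\;t_g^2}.$$

This is one of four fixed holomorphic maps near the origin of $\mathbb C^2$, and it vanishes at the origin. Up to column scaling, its Jacobian there is a nonsingular Cauchy matrix. It therefore has a local inverse on a fixed neighborhood of the origin, with $\|\Phi_g^{-1}(y)\|=O(\|y\|)$. By (15), the continuous map

$$(u_g,v_g)_g\longmapsto\Big(\Phi_g^{-1}\big(-H_g(z_g^-),-H_g(z_g^+)\big)\Big)_g$$

sends the compact convex parameter set into itself. Brouwer's theorem gives a fixed point. At that point, (13) and conjugation give $U=a$ on $Z$.

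Define

$$\Lambda=\prod_g(s-\lambda_g)^2(s-\bar\lambda_g)^2,\qquad p=(s+1)\prod_g(s-\rho_g)^2(s-\bar\rho_g)^2.$$

The polynomials $\alpha_K=(s+1+\xi)\Lambda$, $\alpha_F=(s+1)\Lambda$ and $p$ are real, monic and Hurwitz of degree $n$, and $U=\alpha_K\alpha_F/p$. The polynomial $\alpha_K\alpha_F-ap=p(U-a)$ has degree at most $2n-2$ and vanishes on $Z$. Hence

$$\alpha_K\alpha_F=ap+bq,\qquad \deg q<n.$$

By pole placement, choose $K$ and $F$ so that $A+BK$ and $A+FC$ have characteristic polynomials $\alpha_K$ and $\alpha_F$. By (6), we also have $\alpha_K\alpha_F=a\tilde p+b\tilde q$, where $\tilde p=\det(sI-A-BK-FC)$ and $\deg\tilde q<n$. Coprimeness implies that $a$ divides $q-\tilde q$. Thus $\tilde q=q$ and $\tilde p=p$, which proves statement 1.

#### 4) A controller without strictly unstable modes gives a balancing

Suppose that a controller of order $d\le n+n^{1-\varepsilon}$ places all roots of both $p$ and $\chi$ in the closed left half plane. We show that the integers are balanced.

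Let $\mathcal R$ list the roots of $\chi$ and $p$ with multiplicity. Attach the sign $e_\nu=+1$ to each root $\nu$ of $\chi$, and $e_\nu=-1$ to each root of $p$. In the same way, let $\mathcal R_0$ list the zeros of $E$ with sign $+1$ and its poles with sign $-1$. Both lists have $O(n)$ entries, all in the closed left half plane.

Let $\mathbb D_g$ be the disc with center $s_g$ and radius $X^5w_g$. These discs are disjoint, and the entries of $\mathcal R_0$ in $\mathbb D_g$ are exactly those of $E_g$. Let $\mathbb B_l$ be the disc with center $\mathrm i\Omega_l$ and radius $X^{36}$. The $\mathbb B_l$ are disjoint, lie in the open upper half plane, and contain the discs of their cells.

Write $\theta_g=\theta_{t_g}$ and

$$\ell_g(s)=L_{t_g}\Big(\frac{s-s_g}{w_g}\Big),\qquad \Sigma_g=\sum_{\nu\in\mathcal R\cap\mathbb D_g}e_\nu\ell_g(\nu).$$

Lemma 3 applies to $\ell_g(\nu)$ with $\eta=\eta_g$ whenever $\operatorname{Re}\nu\le0$.

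By (5), $\chi/p=a$ at $z_g^+$ and $z_g^-$. Divide these two equations, use (12), and take logarithms. For each admissible $\sigma$, the result is

$$\Sigma_g-2\log t_g-6\mathrm i\sigma\theta_g\equiv\sum_{\nu\in\mathcal R_0\setminus\mathbb D_g}e_\nu\ell_g(\nu)-\sum_{\nu\in\mathcal R\setminus\mathbb D_g}e_\nu\ell_g(\nu)\pmod{2\pi\mathrm i}. \tag{16}$$

By the second bound of Lemma 3, the right side is $O^*(X^{-5})$.

*Step 1: Some band has no spare root.* Since $6\theta_g\le\pi$, equation (16) implies $|\operatorname{Im}\Sigma_g|\ge6\theta_g-O^*(X^{-5})$. Each root contributes at most $\theta_g+\kappa_1\eta_g$ in absolute value. Hence every $\mathbb D_g$ contains at least six entries of $\mathcal R$.

The polynomials $\chi$ and $p$ are real. By (10), the number of entries of $\mathcal R$ in the open upper half plane is at most

$$\frac{n+2d}{2}\le\frac{3n+2M-4}{2}<M\big(6(r+2)+1\big).$$

Consequently, some $\mathbb B_l$ contains exactly six entries of $\mathcal R$ in each of its cell discs and no others. Fix this band for the rest of the proof.

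*Step 2: Each cell selects a sign.* We now have $|\operatorname{Im}\Sigma_g|\le6\theta_g+6\kappa_1\eta_g$. For a test cell, $6\theta_g<\pi$, so the multiple of $2\pi\mathrm i$ in (16) is zero. For an item cell, $\operatorname{Im}\Sigma_g$ must be close to $\pi$ or $-\pi$. In either case there is an admissible sign $\sigma_g$ with

$$\Sigma_g=2\log t_g+6\mathrm i\sigma_g\theta_g+O^*(X^{-5}). \tag{17}$$

Define

$$\Delta_g=\max_{\nu\in\mathcal R\cap\mathbb D_g}\big|\nu-\lambda_g^{\sigma_ge_\nu}\big|.$$

Applying Lemma 3 to each of the six roots with $\sigma=\sigma_ge_\nu$ yields

$$\sigma_g\operatorname{Im}\Sigma_g-6\theta_g\le6\kappa_1\eta_g-\kappa_2\min\{1,\Delta_g^2/w_g^2\}. \tag{18}$$

Together, (17) and (18) give $\Delta_g=w_g\,O^*(X^{-5/2})$. Each of the six roots therefore has $\operatorname{Re}\ell_g(\nu)=\log t_g+O^*(X^{-5/2})$. The real part of (17) now forces $\sum_\nu e_\nu=2$. Thus the cell contains four roots of $\chi$ near $\lambda_g^{\sigma_g}$ and two roots of $p$ near $\lambda_g^{-\sigma_g}$.

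*Step 3: The selected signs balance the integers.* Let $T=\sum_h\sigma_hw_h$, summed over the item cells of the band. Let $\Delta$ be the larger of the values $\Delta_g$ of its two test cells. For either test cell $g$,

$$\ell_g'(s)=\frac{\tfrac54X^{11}}{(z_g^+-s)(z_g^--s)}.$$

We use this formula to estimate the right side of (16) in three parts.

- For $s=\mathrm i\Omega_l+O^*(X^9)$, we have $\ell_g'(s)=-\tfrac54X^{-23}(1+O^*(X^{-6}))$. By Step 2, the roots in an item cell $h$ satisfy $\sum_\nu e_\nu=2$ and $\sum_\nu e_\nu(\nu-s_h)=6\sqrt3\,\mathrm i\sigma_hw_h+O^*(X^{-5/2})$. This cell therefore contributes
$$\sum_{\nu\in\mathcal R\cap\mathbb D_h}e_\nu\big(\ell_g(s_h)-\ell_g(\nu)\big)=X^{-23}\Big(\tfrac{15\sqrt3}{2}\,\mathrm i\sigma_hw_h+O^*(X^{-5/2})\Big).$$
- In the other test cell, the entries of $\mathcal R$ and $\mathcal R_0$ can be paired with equal signs and distances at most $\Delta$. Since $\ell_g'=O(X^{-23})$ there, that cell contributes $O(X^{-23}\Delta)$.
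- By Lemma 3, all entries outside $\mathbb B_l$ together contribute $O^*(X^{11}/X^{36})=O^*(X^{-25})$.

With $\sigma=\sigma_g$, both sides of (16) are $O^*(X^{-5})$, so the congruence is an equality. Its imaginary part reads

$$\operatorname{Im}\Sigma_g-6\sigma_g\theta_g=X^{-23}\Big(\tfrac{15\sqrt3}{2}T+O(\Delta)+O^*(X^{-2})\Big).$$

Substitute this into (18), using $w_g=X^{11}$, $\eta_g=X^{-24}$ and $\Delta_g<w_g$. After multiplication by $X^{23}$, we obtain

$$\kappa_2X\Delta_g^2+\tfrac{15\sqrt3}{2}\sigma_gT\le O(\Delta)+O^*(X^{-1}). \tag{19}$$

The two test cells have opposite signs. Adding their inequalities gives $\kappa_2X\Delta^2\le O(\Delta)+O^*(X^{-1})$, and hence $\Delta=O^*(X^{-1})$. Using the two inequalities (19) separately then gives $|T|=O^*(X^{-1})<1$. Since $T$ is an integer, $T=0$. This proves statement 2. $\square$

### C. Proof of Lemma 2

Let $b_1$ be a nonzero column of $B_1$, and write $A_D=A+\mathcal BD\mathcal C$. Output feedback preserves controllability and observability, so $(A_D,\mathcal B,\mathcal C)$ satisfies Assumption 1 for every $D$.

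By observability, $\mathcal C\operatorname{adj}(sI-A)b_1$ has a nonzero entry. Multiply that entry by $\det(sI-A)$, take the monic squarefree part, and let $Y$ be its companion matrix. Then $Y$ is diagonalizable and has order less than $2n$. Define

$$\mathcal M(D)=\operatorname{diag}\big(Y\otimes I_n-I\otimes A_D,\ [b_1,A_Db_1,\ldots,A_D^{n-1}b_1]\big).$$

If $k$ is the rank of the second block, then

$$\operatorname{rank}\mathcal M(D)=k+\sum_{\lambda\in\operatorname{spec}Y}\operatorname{rank}(\lambda I-A_D)\le2n^2.$$

Suppose that $k<n$. We claim that there is a matrix $D'$ with a single nonzero entry such that $\operatorname{rank}\mathcal M(D+\tau D')>\operatorname{rank}\mathcal M(D)$ for small $\tau\ne0$. Ranks do not decrease under small perturbations, so it suffices to increase one summand.

Choose a complex row $v\ne0$ and a number $\lambda$ with $vA_D=\lambda v$ and $vb_1=0$. Controllability gives $v\mathcal B\ne0$.

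*Case 1: $\lambda\in\operatorname{spec}Y$.* Take an eigenvector $z$ of $A_D$ for $\lambda$. Observability gives $\mathcal Cz\ne0$, so we can choose $D'$ with $v\mathcal BD'\mathcal Cz\ne0$. The rank-one matrix $\mathcal BD'\mathcal C$ has its column outside the column space of $\lambda I-A_D$ and its row outside the row space. The perturbation therefore increases $\operatorname{rank}(\lambda I-A_D)$.

*Case 2: $\lambda\notin\operatorname{spec}Y$.* Let $f$ be the monic polynomial of degree $k$ with $f(A_D)b_1=0$. Put $f_1(s)=(f(s)-f(\lambda))/(s-\lambda)$ and $z=f_1(A_D)b_1$. Then $z\ne0$ and $(\lambda I-A_D)z=f(\lambda)b_1$.

If $\mathcal Cz=0$, then $(\lambda I-A)z=f(\lambda)b_1$. Since $\lambda I-A$ is invertible, this gives $f(\lambda)\ne0$ and $\mathcal C(\lambda I-A)^{-1}b_1=0$, contradicting $\lambda\notin\operatorname{spec}Y$. Hence $\mathcal Cz\ne0$, and we can choose $D'$ so that

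$$\frac{d}{d\tau}\,vf(A_{D+\tau D'})b_1\Big|_{\tau=0}=v\mathcal BD'\mathcal Cz\ne0.$$

The row $v$ annihilates every $A_D^jb_1$. Thus the vectors $A_{D+\tau D'}^jb_1$ for $0\le j<k$, together with $\tau^{-1}f(A_{D+\tau D'})b_1$, converge to $k+1$ independent vectors as $\tau\to0$. The rank $k$ increases, and the claim follows.

Every minor of $\mathcal M(D)$ has degree at most $3n^2$ in each entry of $D$. The rank can therefore also be increased by resetting one entry to a value in $\{0,\ldots,3n^2\}$. Start from $D=0$, try all such changes, and keep one that increases the rank. After at most $2n^2$ rounds, $k=n$. For rational data, each trial is a rank computation on a rational matrix of polynomial size. $\square$

### D. Proof of Theorem 3

By construction, $\bar A=A+\mathcal BD\mathcal C+B_1K_0$ is Hurwitz, and $P,Q>0$. By Theorem 1, it remains to show that $A_{cl}$ is Hurwitz.

For $\dot e=A_{cl}e$, put $v=\sum_{i\ge2}B_iD_i\mathcal Ce_i$. Equation (3) becomes

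$$\dot e_1=(A+F_0\mathcal C)e_1-v,\qquad \dot e_i=(\bar A-kQ^{-1}\mathcal C^T\mathcal C)e_i-B_1K_1e_1-v\quad(i\ge2).$$

Young's inequality gives

$$\begin{aligned}
\tfrac{d}{dt}e_1^TPe_1&\le-\|e_1\|^2+\|P\|_F^2\|v\|^2,\\
\tfrac{d}{dt}e_i^TQe_i&\le-\|e_i\|^2-2k\|\mathcal Ce_i\|^2+2\|Q\|_F^2\big(\|B_1K_1\|_F^2\|e_1\|^2+\|v\|^2\big).
\end{aligned}$$

By the Cauchy–Schwarz inequality,

$$\|v\|^2\le\Big(\sum_{i\ge2}\|B_iD_i\|_F^2\Big)\sum_{i\ge2}\|\mathcal Ce_i\|^2.$$

The choices of $\rho$ and $k$ in Algorithm 1 now yield

$$\frac{d}{dt}\Big(\rho\,e_1^TPe_1+\sum_{i\ge2}e_i^TQe_i\Big)\le-\|e\|^2,$$

so $A_{cl}$ is Hurwitz.

For the running time, step 1 is covered by Lemma 2. For step 2, given a controllable rational pair $(A',B')$, take an integer $\lambda>\|A'\|_F$ of polynomial bit length and solve

$$(A'+\lambda I)Y+Y(A'+\lambda I)^T=2B'B'^T.$$

Then $Y>0$ and $A'-B'B'^TY^{-1}$ is Hurwitz (Bass's method). This gives $K_0$ and, by duality, $F_0$. The remaining steps consist of rational arithmetic and a fixed number of linear systems of polynomial size. $\square$
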